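\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Compositional Generalization of Self-Attention Q-Functions \\ from Three Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that has learned to handle a few objects should remain useful when more are added. Haramati, Daniel and Tamar gave a guarantee of this kind for self-attention Q-functions: if the values are $\varepsilon$-accurate and the attention weights are $\delta$-accurate on up to $M$ objects, then the error on $n$ objects, $M<n<2M$, is at most $3\varepsilon+(3n+2)\delta/(1-\gamma)$. Their proof combines three lemmas with a block decomposition of the attention output. In this work we give a direct proof in three short steps, with no lemmas. The idea is to compare attention weights two at a time, after deleting the objects that play no part in the comparison. The same steps yield the smaller bound $\varepsilon+(n-1)\delta/(1-\gamma)$, for every $n$. We also examine a quantifier that the original statement leaves implicit, and show that it affects the truth of the statement only for $M=2$.
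\end{abstract}

\section{Introduction}
\label{sec:intro}

Reinforcement Learning (RL) agents for object manipulation are usually trained on scenes with a small number of objects. Architectures built on attention~\citep{vaswani2017} accept scenes of any size, so it is natural to ask whether accuracy on small scenes carries over to larger ones. This property is called \textit{compositional generalization}.

\citet{haramati2024} studied the question for tasks whose optimal Q-function is itself a self-attention function. Their main theorem (Theorem~2 in that paper) states that an approximation which is accurate on up to $M$ objects, both in value and in attention weights, has an error on $M+k$ objects that is at most linear in $k$, for $k<M$. The proof cuts the large scene into two scenes of training size and reassembles the attention output from the pieces. Much of the effort goes into the coefficients of this reassembly, which differ between the two Q-functions.

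Our main contribution is a proof in which nothing is reassembled. We bound the $\ell_1$ distance between the two attention distributions on the large scene directly, using scenes of at most three objects. The argument needs only two algebraic identities and the triangle inequality. It improves both terms of the bound and removes the restriction $k<M$.

\section{Related Work}
\label{sec:related}

\textbf{Compositional Generalization with Attention}: Policies that transfer across numbers of objects have been studied by \citet{zhou2022} and \citet{mambelli2022}, and in a hierarchical setting by \citet{haramati2026}. Guarantees across input sizes, under other hypotheses, are given by \citet{ustaomeroglu2025} for linear self-attention and by \citet{levin2026} through sampling. Closest to this work is \citet{haramati2024}, from which we take the model, the statement, and the observation that one-object scenes control the value function of the attention layer. Theirs is the only earlier proof of the theorem that we know of, and we compare with it in Section~\ref{sec:comparison}.

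\noindent\textbf{Choice Models and Conditional Sampling}: For a fixed query, attention weights form a choice model in the sense of \citet{luce1959}: removing alternatives amounts to conditioning on those that remain. The principle that the distance between two distributions can be detected by conditioning on pairs comes from distribution testing~\citep{canonne2015, narayanan2020}. Our estimate~\eqref{eq:l1} is an elementary instance of this principle, and we claim no novelty for the principle or for the standard identities we use. In the converse direction, \citet[Appendix~F]{chierichetti2026} show that additive accuracy of order $1/n$ on pairs is needed to guarantee constant accuracy on all subsets of $n$ alternatives. Our proof does not invoke any result from these works.

\section{Background}
\label{sec:bg}

\textbf{Multi-Object MDPs}: Let $\tilde{\mathcal{S}}$ be the set of states of one object. An $N$-object \textit{scene} is a tuple $s=(s_1,\dots,s_N)\in\tilde{\mathcal{S}}^N$. For each $N$ we are given a Markov Decision Process (MDP) on these scenes, with actions $a\in\mathcal{A}$, rewards in $[0,1]$ and discount factor $\gamma\in[0,1)$. Its optimal Q-function therefore satisfies $0\le Q^*\le H$, where $H=1/(1-\gamma)$.

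\noindent\textbf{Self-Attention Functions}: Let $\alpha:\tilde{\mathcal{S}}\times\tilde{\mathcal{S}}\times\mathcal{A}\to(0,\infty)$ and $v:\tilde{\mathcal{S}}\times\mathcal{A}\to\mathbb{R}$. The \textit{attention weights} of a query $x\in\tilde{\mathcal{S}}$ on a scene $s$, and the \textit{self-attention function} of $(\alpha,v)$, are
\begin{equation*}
    w_j(x,s,a)=\frac{\alpha(x,s_j,a)}{\sum_{l=1}^N\alpha(x,s_l,a)},
    \qquad
    Q_{\alpha,v}(s,a)=\frac1N\sum_{i=1}^N\sum_{j=1}^N w_j(s_i,s,a)\,v(s_j,a).
\end{equation*}
We write $w^*_j$ for the weights defined by $\alpha^*$ in place of $\alpha$.

\section{Method}
\label{sec:method}

We first explain the observation behind the proof, and then state the result.

\noindent\textbf{Cancelling the normalization}: Let $p$ and $q$ be the approximate and the optimal attention weights of one query on a large scene. Deleting objects rescales the surviving entries of $p$ by one factor and those of $q$ by another. Accuracy on a small scene therefore says that $p$ is close to \textit{some multiple} of $q$ on the surviving objects. We never need to estimate that multiple, because it cancels in the cross difference $p_jq_l-p_lq_j$. Summing the cross differences over $l$ gives exactly $p_j-q_j$.

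\subsection{Compositional Generalization}
\label{sec:theorem}

We work under the structural assumption of \citet{haramati2024}.

\begin{assumption}\label{ass:structure}
There are pairs $(\alpha^*,v^*)$ and $(\alpha,v)$, independent of the number of objects, such that $Q^*=Q_{\alpha^*,v^*}$ and its approximation is $\hat Q=Q_{\alpha,v}$.
\end{assumption}

Their two accuracy conditions are that, for all $1\le N\le M$, $s\in\tilde{\mathcal{S}}^N$ and $a\in\mathcal{A}$,
\begin{align}
    \bigl|\hat Q(s,a)-Q^*(s,a)\bigr|&<\varepsilon, \label{eq:eps}\\
    \bigl|w_j(x,s,a)-w^*_j(x,s,a)\bigr|&<\delta \qquad (1\le j\le N). \label{eq:delta}
\end{align}
The original statement does not spell out the range of the query $x$. Condition~\eqref{eq:delta} can be required for \textit{all queries} $x\in\tilde{\mathcal{S}}$, or only for \textit{in-scene queries} $x\in\{s_1,\dots,s_N\}$. The original proof uses the first reading (see Section~\ref{sec:comparison}). The next theorem treats both.

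\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:structure} and~\eqref{eq:eps} hold. Suppose also that either $M\ge2$ and~\eqref{eq:delta} holds for all queries, or $M\ge3$ and~\eqref{eq:delta} holds for in-scene queries. Then for every $n\ge1$, $s\in\tilde{\mathcal{S}}^n$ and $a\in\mathcal{A}$,
\begin{equation}\label{eq:main}
    \bigl|\hat Q(s,a)-Q^*(s,a)\bigr|\le\varepsilon+\frac{n-1}{1-\gamma}\,\delta .
\end{equation}
In particular, for $n=M+k$ with $1\le k\le M-1$,
\begin{equation}\label{eq:original}
    \bigl|\hat Q(s,a)-Q^*(s,a)\bigr|\le3\varepsilon+\frac{3(M+k)+2}{1-\gamma}\,\delta .
\end{equation}
\end{theorem}

The complete proof is in Appendix~\ref{apndx:proof}. Inequality~\eqref{eq:original} is the conclusion of the original theorem, which is vacuous for $M=1$. Theorem~\ref{thm:main} thus contains the original theorem in full under the first reading. Under the second reading it covers every case except $M=2$, and Appendix~\ref{apndx:example} shows that~\eqref{eq:original} is false in that case.

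\subsection{Comparison to the Original Proof}
\label{sec:comparison}

The proof of \citet[Appendix~F.2]{haramati2024} starts from three lemmas. The first extends the closeness of normalized weights from $M$ objects to at most $2M-1$, the second bounds the perturbation of a product, and the third bounds the perturbation of a weighted average. The output for each query is then written as a combination of the outputs on two overlapping blocks, minus a correction for the overlap. Each of these three terms is estimated separately, together with its coefficient. The three terms account for the factor in $3\varepsilon$, and the two blocks for the restriction $k<M$.

When the first lemma is applied to the weight that query $s_i$ gives to object $j$, with distinct $i,j\le M$, it uses~\eqref{eq:delta} on the scene $(s_j,s_{M+1},\dots,s_{M+k})$. That scene does not include object $i$, so queries from outside the scene are needed there.

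Our proof has no blocks, block coefficients or correction term. It applies~\eqref{eq:eps} to single objects and~\eqref{eq:delta} to at most three objects, however large $M$ and $n$ are. It also does without the bound $0\le\hat Q\le H$, which the original proof uses.

\section{Conclusion and Future Work}

We gave a short proof that self-attention Q-functions generalize compositionally. It shows that accuracy on three objects already bounds the error on any number of objects, with linear growth.

\noindent\textbf{Limitations:} As in the original theorem, $Q^*$ must be exactly one averaged attention layer, and the accuracy conditions must hold uniformly over scenes and actions. We do not treat the variant in \citet[Appendix~F.3]{haramati2024}, which replaces~\eqref{eq:delta} with separation assumptions.

\noindent\textbf{Future work:} In a network with several attention layers, deleting an object also changes the features of the others, so it is no longer a rescaling. It would be interesting to find conditions under which a bounded number of objects still suffices.

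\appendix

\section{Compositional Generalization Theory}

Section~\ref{apndx:proof} proves Theorem~\ref{thm:main}. Section~\ref{apndx:example}, which the proof does not use, gives a counterexample in the one case that the theorem excludes.

\subsection{Main Theorem Proof}
\label{apndx:proof}

\begin{proof}
Fix $s\in\tilde{\mathcal{S}}^n$, $a\in\mathcal{A}$ and an index $i$. Put $p_j=w_j(s_i,s,a)$ and $q_j=w^*_j(s_i,s,a)$. Both are positive probability vectors.

\medskip\noindent\textbf{Two weights.} Given $j\ne l$, keep only the objects with indices in $T=\{i,j,l\}$, or in $T=\{j,l\}$ if $M=2$. Condition~\eqref{eq:delta} applies to the query $s_i$ on this scene, where its weights are $p_t/p(T)$ and $q_t/q(T)$, with $p(T)=\sum_{t\in T}p_t$ and $q(T)=\sum_{t\in T}q_t$. Multiplying~\eqref{eq:delta} by $p(T)\le1$ gives $|p_t-\lambda q_t|\le\delta$ for $t\in T$, where $\lambda=p(T)/q(T)$. Hence
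\begin{equation}\label{eq:cross}
    |p_jq_l-p_lq_j|=\bigl|(p_j-\lambda q_j)\,q_l-(p_l-\lambda q_l)\,q_j\bigr|\le\delta\,(q_j+q_l).
\end{equation}

\noindent\textbf{All weights.} Since $p$ and $q$ each sum to $1$, \eqref{eq:cross} gives
\begin{equation}\label{eq:l1}
    \sum_j|p_j-q_j|=\sum_j\Bigl|\sum_{l\ne j}(p_jq_l-p_lq_j)\Bigr|\le\delta\sum_j\sum_{l\ne j}(q_j+q_l)=2(n-1)\delta .
\end{equation}

\noindent\textbf{Values.} On the one-object scene $(s_j)$, the functions $\hat Q$ and $Q^*$ equal $v_j=v(s_j,a)$ and $v_j^*=v^*(s_j,a)$. So $|v_j-v_j^*|<\varepsilon$ by~\eqref{eq:eps}, and $|v_j^*-H/2|\le H/2$ because $0\le Q^*\le H$. Using $\sum_j(p_j-q_j)=0$ and then~\eqref{eq:l1},
\begin{equation*}
    \Bigl|\sum_j p_jv_j-\sum_j q_jv_j^*\Bigr|
    =\Bigl|\sum_j p_j(v_j-v_j^*)+\sum_j(p_j-q_j)\bigl(v_j^*-\tfrac H2\bigr)\Bigr|
    \le\varepsilon+(n-1)H\delta .
\end{equation*}
The average over $i$ of the difference on the left is $\hat Q(s,a)-Q^*(s,a)$. This proves~\eqref{eq:main}, and hence~\eqref{eq:original}.
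\end{proof}

\subsection{Non-Generalizing Example for Two Objects}
\label{apndx:example}

We show that~\eqref{eq:original} can fail when $M=2$ and~\eqref{eq:delta} is required only for in-scene queries. If an object pays almost no attention to itself, two-object scenes reveal very little about how it would divide its attention between two others.

Take $\tilde{\mathcal{S}}=\{1,2,3\}$, a single action (omitted from the notation), and $0<\eta\le1$. Define
\begin{equation*}
    v(x)=v^*(x)=\begin{cases}H&x=1,\\0&x\ne1,\end{cases}
    \qquad
    \alpha^*(x,y)=\begin{cases}\eta&x=y,\\1&x\ne y,\end{cases}
\end{equation*}
and let $\alpha$ agree with $\alpha^*$ except that $\alpha(2,1)=2$. Let the scene never change, and let the reward be $Q_{\alpha^*,v^*}(s)/H\in[0,1]$. Then $Q^*=Q_{\alpha^*,v^*}$, so Assumption~\ref{ass:structure} holds with $\hat Q=Q_{\alpha,v}$.

On scenes of at most two objects, the in-scene weights differ only for the query $2$ in the scenes $(1,2)$ and $(2,1)$. There each weight differs by
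\begin{equation*}
    \frac{2}{2+\eta}-\frac{1}{1+\eta}=\frac{\eta}{(2+\eta)(1+\eta)}<\eta .
\end{equation*}
Both accuracy conditions therefore hold for $M=2$, with $\delta=\eta$ and $\varepsilon=H\eta$. For $k=1$, the right side of~\eqref{eq:original} is $14H\eta$. On the scene $s=(1,2,3)$, however,
\begin{equation*}
    \hat Q(s)-Q^*(s)=\frac H3\left(\frac{2}{3+\eta}-\frac{1}{2+\eta}\right)=\frac H3\cdot\frac{1+\eta}{6+5\eta+\eta^2}\ge\frac H{18}.
\end{equation*}
Thus~\eqref{eq:original} fails whenever $\eta<1/252$.

\end{document}
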